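# Intensity-Driven Hypergraph Generation: A Short Proof of the HYVINT Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent intensity models generate a hypergraph by thresholding Poisson counts with a low-rank mean. For the HYVINT model, Hong, Xu and Yu (2026) bound the estimation error of the clipped variational mean under conditions that include a small variational gap and a posterior tail bound. We give a short, self-contained proof based on two observations: (i) by Jensen's inequality, the mean-field mean is an approximate penalized maximum likelihood estimator, and (ii) rounding the factors down on a logarithmic grid barely lowers the likelihood, however large the intensities are. No tests, posterior contraction theorem or tail condition are needed. The rate per incidence follows without a gap condition. With the gap condition, we recover the stated sparsity-normalized rate in every regime where any estimator can attain it over the intensity class. The original hypotheses are in a supplement that was not available to us, so we state our reading of them explicitly.

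## 1 Introduction

A hypergraph with $n$ nodes and $m$ hyperedges is a binary $n\times m$ matrix, and a generator must learn the law of that matrix from one observation. HYVINT (Hong, Xu and Yu 2026), like the earlier DDE model (Wu et al. 2025), does so through $K$-dimensional embeddings. Its main theorem concerns the Kullback–Leibler error $\Delta$ caused by estimating intensities of order $\bar\lambda$. It states that, for fixed $K$,

$$
\frac{\Delta}{nm\bar\lambda}=O_p\!\left(\frac{KL}{m\wedge n}\right),\qquad L=\log(m+n)+\log(1/\bar\lambda). \tag{1}
$$

Equivalently, $\Delta=O_p(\epsilon^2)$ with $\epsilon^2=K(m\vee n)\bar\lambda L$. The hypotheses include a variational gap $\gamma^2=o(\epsilon^2)$ and a posterior tail bound. Three families of techniques lead to results of this kind.

**Testing-based Approaches.** Pati, Bhattacharya and Yang (2018) and Zhang and Gao (2020) obtain variational rates from exponentially powerful tests, a sieve and a prior mass bound. Ray and Szabó (2022) transfer exponential posterior bounds to a variational approximation. The inputs to these theorems must be verified for each model.

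**Tempered Posteriors.** Alquier and Ridgway (2020) and Yang, Pati and Bhattacharya (2020) avoid tests by raising the likelihood to a power below one. Their proofs are short, but tempering changes the estimator, and HYVINT is untempered.

**Penalized Likelihood.** The method of Barron and Cover (1991) bounds the Hellinger risk of a penalized estimator on a countable set by one weighted sum. Kolaczyk and Nowak (2004) and Soni et al. (2016) apply it to Poisson and factor models, and Brinda and Klusowski (2018) allow general penalties. These results concern point estimators.

The first two approaches describe draws from the variational distribution. Passing to its mean takes a further step, because rare large draws can move the mean while hardly affecting a Hellinger loss. We take the mean first. The log-likelihood is concave in each factor separately, so averaging over a product distribution can only raise it. The prior term then supplies a penalty, and the third approach applies. Our contributions are the following.

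- We prove $\Delta/(nm)=O_p(KL/(m\wedge n))$ for the HYVINT estimator in three elementary steps, with no gap or tail hypothesis.
- We deduce (1) from the weaker gap condition $\gamma^2=O(\epsilon^2)$, provided $L(\bar\lambda+1/(m\wedge n))$ stays away from zero.
- We show that no estimator satisfies (1) over the intensity class when this proviso fails.

## 2 Methodology

### 2.1 Preliminaries

Collect the factors $\alpha_i,\theta_{ik},\rho_j,\beta_{jk}$ in $z\in(0,\infty)^d$, where $d=(K+1)(n+m)$. Put

$$
\Lambda(z)_{ij}=\alpha_i\rho_j\sum_{k=1}^K\theta_{ik}\beta_{jk},\qquad p(\lambda)=1-e^{-\lambda}.
$$

Under $P_\Lambda$ the incidences $B_{ij}$ are independent Bernoulli variables with means $p(\lambda_{ij})$. The log-likelihood is

$$
\ell(\Lambda)=\sum_{i,j}\big[B_{ij}\log p(\lambda_{ij})-(1-B_{ij})\lambda_{ij}\big].
$$

The prior is $\pi=\bigotimes_{r\le d}\Gamma(a_r,b_r)$, with one fixed shape–rate pair for each of the four types of factor. Writing $P_\pi(B)$ for the evidence and $\Pi_B$ for the posterior,

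$$
\mathrm{ELBO}(q)=\mathbb E_q\,\ell(\Lambda(z))-\mathrm{KL}(q\|\pi)=\log P_\pi(B)-\mathrm{KL}(q\|\Pi_B). \tag{2}
$$

Over products $q$ of Gamma distributions, HYVINT maximizes

$$
\widetilde{\mathrm{ELBO}}(q)=\sum_{i,j}\big[B_{ij}\log(e^{G_{ij}}-1)-M_{ij}\big]-\mathrm{KL}(q\|\pi), \tag{3}
$$

where $M=\mathbb E_q\Lambda(z)=\Lambda(\mathbb E_qz)$ and $G=\Lambda(\exp\mathbb E_q\log z)$. The function $e^{\Lambda(z)_{ij}}-1$ is a power series in $z$ with nonnegative coefficients, so its logarithm is convex in $\log z$. Jensen's inequality gives $\widetilde{\mathrm{ELBO}}\le\mathrm{ELBO}$.

**Condition 2.1.** Fix $K$ and $0<c_1\le C_1$. The scale $\bar\lambda=\bar\lambda_{m,n}\in(0,1]$ satisfies $C_1\bar\lambda\le1/2$. The data follow $P_{\Lambda^*}$, where

$$
\lambda^*_{ij}=\sum_{k=1}^Ku_{ik}v_{jk}\in J:=[c_1\bar\lambda,C_1\bar\lambda],\qquad u_{ik},v_{jk}\ge0 .
$$

Let $\hat q$ be any data-dependent product distribution with finite ELBO. Let $\widehat\Lambda$ be $\mathbb E_{\hat q}\Lambda(z)$ clipped entrywise to $J$. With $\mathbb E$ denoting expectation over the data, set

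$$
\Delta=\mathrm{KL}(P_{\Lambda^*}\|P_{\widehat\Lambda}),\qquad \gamma^2=\mathbb E\,\mathrm{KL}(\hat q\|\Pi_B).
$$

**Remark 2.2.** Hong, Xu and Yu place their hypotheses and proofs in a supplement that was not available to us. We read their main text as follows.

- Condition 2.1 stands for their Assumption M.2. It combines their factor model with the entry bounds displayed in their theory section.
- We take $\gamma^2$ to be the usual variational approximation error, as in Zhang and Gao (2020), without division by a sample size.
- Their notation for $\Delta$ displays the node factors. They explain that the factors are not identifiable and that their guarantees concern $\widehat\Lambda$, so we define $\Delta$ through $\widehat\Lambda$.
- They average over random hyperedge factors. Our risk bounds are uniform in $\Lambda^*$ and linear in $\gamma^2$, so they survive this averaging.

We do not invoke their Condition M.7 or their tail bound (M.113).

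### 2.2 The Framework of the Proof

The setting is symmetric under transposition, so **we assume $n\le m$ throughout**. The constants in $\lesssim$, $\asymp$ and $C$ depend only on $K,c_1,C_1$ and the prior. In particular $d\lesssim m$. Define a resolution and a complexity by

$$
s=3+n\bar\lambda,\qquad T=m\log s+n\log(1/\bar\lambda),
$$

so that $m\le T\lesssim mL$. Define a loss and a penalty by

$$
h(\Lambda)=\sum_{i,j}\Big(\sqrt{p(\lambda_{ij})}-\sqrt{p(\lambda^*_{ij})}\Big)^2,
$$

$$
I(z)=\sum_rI_r(z_r),\qquad I_r(x)=b_rx-a_r-a_r\log\frac{b_rx}{a_r}\ge0 .
$$

The proof has three stages. Stage 1 bounds the ELBO by the penalized likelihood $\ell-I$ at the variational mean. Stage 2 exhibits one distribution with a large ELBO. Stage 3 shows that any estimator with a large penalized likelihood has small loss.

### 2.3 Variational Means as Penalized Likelihood Estimators

**Proposition 2.3 (Stage 1).** A product distribution $q$ with finite ELBO has a finite mean $\bar z$, and

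$$
\mathrm{ELBO}(q)\le\ell(\Lambda(\bar z))-I(\bar z).
$$

**Proposition 2.4 (Stage 2).** Under Condition 2.1, there is a nonrandom product $q^\circ$ of Gamma distributions with

$$
\mathbb E\big[\ell(\Lambda^*)-\widetilde{\mathrm{ELBO}}(q^\circ)\big]\lesssim T.
$$

Stage 2 uses a trial distribution concentrated near the truth, as in Alquier and Ridgway (2020). Complete proofs of all statements follow the references.

### 2.4 Rounding-based Control of Intensities

**Proposition 2.5 (Stage 3).** Under Condition 2.1, let $x=x(B)\in(0,\infty)^d$ and $t\ge0$ satisfy $\mathbb E[\ell(\Lambda^*)-\ell(\Lambda(x))+I(x)]\le t$. Then

$$
\mathbb E\big[h(\Lambda(x))+\|x\|_1\big]\lesssim m\log s+t.
$$

This is the Barron–Cover argument on an infinite logarithmic grid. It needs no bound on the factors or on the fitted intensities.

## 3 Theoretical analysis

The three stages give the basic risk bound.

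**Theorem 3.1.** Under Condition 2.1,

$$
\mathbb E\Delta\asymp\bar\lambda^{-1}\,\mathbb E\|\widehat\Lambda-\Lambda^*\|_F^2\lesssim T+\gamma^2 .
$$

If $\hat q$ maximizes (2) or (3) over products of Gamma distributions, up to an error $O(T)$, then $\gamma^2=O(T)$. In that case

$$
\|\widehat\Lambda-\Lambda^*\|_F^2=O_p(\epsilon^2),\qquad \frac{\Delta}{nm}=O_p\!\left(\frac{KL}{m\wedge n}\right).
$$

For $\bar\lambda\asymp1$ this is already (1), with no hypothesis on the gap. For $\bar\lambda\to0$, the normalization in (1) asks for a further factor $\bar\lambda$, and here we use the gap condition.

**Theorem 3.2 (main theorem).** Assume Condition 2.1 and let $m,n\to\infty$ with

$$
\liminf\ L\Big(\bar\lambda+\frac1{m\wedge n}\Big)>0. \tag{4}
$$

Then $\mathbb E\Delta=O(\epsilon^2+\gamma^2)$. In particular, if $\gamma^2=O(\epsilon^2)$, then

$$
\frac{\Delta}{nm\bar\lambda}=O_p\!\left(\frac{KL}{m\wedge n}\right).
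$$

Moreover, (4) follows from $\gamma^2=O(\epsilon^2)$ whenever $(m\wedge n)\bar\lambda/\log^2(m\wedge n)\to\infty$.

The reason is that a product distribution cannot spread along the symmetry $(\rho_j,\beta_j)\mapsto(c\rho_j,\beta_j/c)$. This forces $\gamma^2$ to be large enough to absorb $T$. Mixing a variational distribution over symmetries appears in Kurle et al. (2022) and Gelberg et al. (2024). Hayashi (2020) bounds the gap from below for matrix factorization of fixed size.

Replacing $o(\epsilon^2)$ by $O(\epsilon^2)$ matters. For $m\asymp n$ and $\bar\lambda\asymp1$, our proofs show that the HYVINT estimator has $\gamma^2\asymp\epsilon^2$.

Finally, (4) is necessary for a guarantee over the class.

**Theorem 3.3.** Let $c_1<C_1$. For every estimator $\widehat\Lambda$, some $\Lambda^*$ satisfying Condition 2.1 gives

$$
\frac{\Delta}{\epsilon^2}\gtrsim\Big[L\Big(\bar\lambda+\frac1{m\wedge n}\Big)\Big]^{-1}
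$$

with probability at least $1/8$.

When (4) fails, any hypotheses that imply (1) must therefore exclude part of the class, and we do not claim (1) there. Theorem 3.1 still applies. Theorem 3.3 is a standard Assouad argument (compare McRae and Davenport 2021) and is not used in the upper bounds.

## 4 Conclusion

Taking the variational mean before estimating anything turns the HYVINT error bound into a statement about penalized likelihood. One trial distribution and one weighted sum then give the rate per incidence, and posterior tails never enter. A comparison along the scaling symmetry converts the gap condition into the sparsity-normalized rate throughout the range where that rate is attainable.

## Supplementary Material

We use the Gibbs inequality $\mathbb E_\mu g\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^g$. Write $|B|=\sum_{i,j}B_{ij}$. Since $p$ is concave with $p(0)=0$, and $p(\lambda)\le\lambda$,

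$$
p(e^{-t}\lambda)\ge e^{-t}p(\lambda)\quad(t,\lambda\ge0),\qquad \mathbb E|B|\le C_1ms. \tag{5}
$$

### A. The Three Stages

**Proof of Proposition 2.3.** The Gibbs inequality with $g=b_rz_r/2$ shows that $\bar z_r<\infty$. The log density ratio of $\Gamma(a_r,a_r/\bar z_r)$ to $\pi_r$ at $x$ is

$$
a_r\log\frac{a_r}{b_r\bar z_r}+\Big(b_r-\frac{a_r}{\bar z_r}\Big)x,
$$

and its $q_r$-mean is $I_r(\bar z_r)$. This gives an instance of Csiszár's (1975) Pythagorean identity:

$$
\mathrm{KL}(q_r\|\pi_r)=I_r(\bar z_r)+\mathrm{KL}\big(\mathrm{law}(z_r/\bar z_r)\,\big\|\,\Gamma(a_r,a_r)\big). \tag{6}
$$

Hence $\mathrm{KL}(q\|\pi)\ge I(\bar z)$. Next, $\ell$ is concave and $\Lambda(z)$ is affine in each coordinate of $z$. Applying Jensen's inequality to one coordinate at a time gives $\mathbb E_q\ell(\Lambda(z))\le\ell(\Lambda(\bar z))$. ∎

**Proof of Proposition 2.4.** Rescale each component of $\Lambda^*$ so that $\max_jv_{jk}=1$, representing a zero component by $u_{\cdot k}=0$ and $v_{\cdot k}=1$. Then $u_{ik}\le C_1\bar\lambda$. Define $z^\circ$ by

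$$
\alpha_i=\bar\lambda,\qquad \rho_j=1,\qquad \theta_{ik}=u_{ik}/\bar\lambda+1/s,\qquad \beta_{jk}=v_{jk}+1/s.
$$

Every coordinate other than the $\alpha_i$ lies in $[1/s,C]$, so $I(z^\circ)\lesssim T$. The matrix $M=\Lambda(z^\circ)$ satisfies $0\le M_{ij}-\lambda^*_{ij}\lesssim\bar\lambda/s\le 1/n$, so $\ell(M)\ge\ell(\Lambda^*)-Cm$.

Let $q^\circ$ be the law of $(z_r^\circ\xi_r)_r$ for independent $\xi_r\sim\Gamma(s,s)$. Its mean is $z^\circ$. Put $\kappa=-\mathbb E\log\xi_r$. By Jensen's inequality,

$$
0\le\kappa\le\log\mathbb E\xi_r^{-1}=\log\frac s{s-1}\le\frac2s.
$$

In (3) we have $G=e^{-4\kappa}M$, so (5) gives

$$
\log(e^{G_{ij}}-1)-M_{ij}=\log p(G_{ij})-(M_{ij}-G_{ij})\ge\log p(M_{ij})-C/s.
$$

The sum in (3) is therefore at least $\ell(\Lambda^*)-Cm-C|B|/s$.

The $\Gamma(s,s)$ density has maximum $s(s-1)^{s-1}e^{1-s}/\Gamma(s)$. This is at most $s$, because $\Gamma(s)\ge\int_{s-1}^\infty(s-1)^{s-1}e^{-x}dx$. Since $\mathbb E\xi_r=1$ and $\kappa\le1$, it follows that $\mathrm{KL}(\Gamma(s,s)\|\Gamma(a_r,a_r))\le\log s+C$. Now (6) gives $\mathrm{KL}(q^\circ\|\pi)\lesssim T$. Take expectations in (3) and use (5). ∎

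**Proof of Proposition 2.5.** The Hellinger affinity of two Bernoulli laws with means $u,v$ is at most $1-(\sqrt u-\sqrt v)^2/2$. By independence, every fixed $\Lambda$ satisfies $\mathbb E\,e^{(\ell(\Lambda)-\ell(\Lambda^*))/2}\le e^{-h(\Lambda)/2}$. Sum over the grid $\mathcal G=\{e^{k/s}:k\in\mathbb Z\}^d$ by setting

$$
S=\sum_{w\in\mathcal G}\exp\Big\{\tfrac12\big[\ell(\Lambda(w))-\ell(\Lambda^*)+h(\Lambda(w))\big]-\tfrac14I(w)\Big\}.
$$

Each function $y\mapsto e^{-I_r(e^y)/4}$ is unimodal, integrable and at most one. Comparing sums with integrals gives

$$
\mathbb ES\le\prod_r\sum_{k\in\mathbb Z}e^{-I_r(e^{k/s})/4}\le(Cs)^d,
$$

so $\mathbb E\log S\le Cm\log s$.

Round each coordinate of $x$ down to obtain $w\in\mathcal G$. Then $e^{-4/s}\Lambda(x)\le\Lambda(w)\le\Lambda(x)$ entrywise. By (5), each incidence loses at most $4/s$ in log-likelihood, and each non-incidence can only gain. Also $I(w)\le I(x)+Cm$. Since $S$ is at least its term at $w$,

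$$
\begin{aligned}
h(\Lambda(w))+\tfrac12I(w)
&\le2\log S+\ell(\Lambda^*)-\ell(\Lambda(w))+I(w)\\
&\le2\log S+\ell(\Lambda^*)-\ell(\Lambda(x))+I(x)+4|B|/s+Cm.
\end{aligned}
$$

The right side has expectation at most $t+Cm\log s$.

It remains to undo the rounding. We have $\|x\|_1\le e\|w\|_1\lesssim I(w)+m$. By (5), $\sqrt{p(\Lambda(x)_{ij})}=c_{ij}\sqrt{p(\Lambda(w)_{ij})}$ with $1\le c_{ij}\le e^{2/s}$. Hence

$$
h(\Lambda(x))\le2e^{4/s}h(\Lambda(w))+2(e^{2/s}-1)^2\,\mathbb E|B|\lesssim h(\Lambda(w))+m. \qquad ∎
$$

**Proof of Theorem 3.1.** Let $\bar z$ be the mean of $\hat q$ and let $M=\Lambda(\bar z)$. Since $\log P_\pi(B)\ge\widetilde{\mathrm{ELBO}}(q^\circ)$, identity (2) and Propositions 2.3 and 2.4 give

$$
\mathbb E[\ell(\Lambda^*)-\ell(M)+I(\bar z)]\le\mathbb E[\ell(\Lambda^*)-\log P_\pi(B)]+\gamma^2\le CT+\gamma^2 .
$$

By Proposition 2.5,

$$
\mathbb E\big[h(M)+\|\bar z\|_1\big]\lesssim T+\gamma^2. \tag{7}
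$$

On $J$ we have $p\asymp\bar\lambda$ and $p'=1-p\asymp1$. The KL divergence lies between the squared Hellinger distance and the $\chi^2$ divergence. Thus, for $x,y\in J$,

$$
\mathrm{KL}\big(\mathrm{Ber}(p(x))\,\|\,\mathrm{Ber}(p(y))\big)\asymp\big(\sqrt{p(x)}-\sqrt{p(y)}\big)^2\asymp(x-y)^2/\bar\lambda. \tag{8}
$$

Clipping moves each entry toward $\lambda^*_{ij}$, so $h(\widehat\Lambda)\le h(M)$. The first claim follows from (7) and (8).

For an approximate maximizer of either objective, $\mathrm{ELBO}(\hat q)\ge\widetilde{\mathrm{ELBO}}(q^\circ)-O(T)$. Also $\mathbb E\log P_\pi(B)\le\mathbb E\ell(\Lambda^*)$, because $\mathrm{KL}(P_{\Lambda^*}\|P_\pi)\ge0$. So (2) and Proposition 2.4 give $\gamma^2=O(T)$. The two rates follow from $T\lesssim mL$ and Markov's inequality. ∎

### B. Proof of Theorem 3.2

Keep $\bar z$ and $M$ as in the last proof, and put $A=(T+\gamma^2)/m\ge1$. We first show, without using (4), that

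$$
\tfrac12\log s\le\gamma^2/m+\log A+C. \tag{9}
$$

**A competitor.** Fix the data and draw $z\sim\hat q$. Put $\xi_j=\rho_j/\bar\rho_j$ and $\eta=A^{-1/2}$. Independently draw i.i.d. $\tau_j$ uniform on $[-\eta/2,\eta/2]$. Let $q'$ be the law obtained by replacing each $(\rho_j,\beta_j)$ with $(\bar\rho_je^{\tau_j},\beta_je^{-\tau_j})$. By (2),

$$
\mathrm{KL}(\hat q\|\Pi_B)\ge\mathrm{ELBO}(q')-\mathrm{ELBO}(\hat q).
$$

**The prior term.** The prior density of $\log z_r$ is a constant times $e^{-I_r(z_r)}$. The map from $(\tau_j,\log\beta_j)$ to the new logarithmic coordinates has Jacobian one. Multiplying a value $x$ by $e^{\pm\tau_j}$ raises $I_r(x)$ on average by $b_rx(\mathbb Ee^{\tau_j}-1)\le b_rx\eta^2$. Writing $a$ for the prior shape of $\rho_j$ and applying (6) to each $\rho_j$, we obtain

$$
\mathrm{KL}(\hat q\|\pi)-\mathrm{KL}(q'\|\pi)\ge\sum_j\mathrm{KL}\big(\mathrm{law}(\xi_j)\|\Gamma(a,a)\big)+m\log\eta-C\eta^2\|\bar z\|_1-Cm.
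$$

**The likelihood term.** The old intensity is $\xi_jW_{ij}$ and the new one is $W_{ij}=\alpha_i\bar\rho_j\theta_i^\top\beta_j$. The latter is independent of $\xi_j$ and has mean $M_{ij}$. Since $\xi_j$ has mean one, non-incidences contribute equally under both laws. With $f=\log p$, each incidence gains $\mathbb E_{\hat q}\,g_{W_{ij}}(\xi_j)$, where

$$
g_w(\xi)=f(w)+wf'(w)(\xi-1)-f(w\xi)\ge0.
$$

This convex function vanishes together with its derivative at $\xi=1$. For $w,\xi\le2$,

$$
g_w''(\xi)=\frac{w^2}{4\sinh^2(w\xi/2)}\ge\frac1{16}.
$$

So for $w\le2$ we have $g_w\ge\psi/32$ everywhere, where $\psi(\xi)=(\xi-1)^2\wedge1$. If $M_{ij}\le1$, then $W_{ij}\le2$ with probability at least $1/2$. The total gain is therefore at least

$$
\sum_j\frac{N_j}{64}\,\mathbb E_{\hat q}\psi(\xi_j),\qquad N_j=\#\{i:B_{ij}=1,\ M_{ij}\le1\}.
$$

**Combining the terms.** By the Gibbs inequality,

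$$
\frac{N_j}{64}\mathbb E_{\hat q}\psi(\xi_j)+\mathrm{KL}\big(\mathrm{law}(\xi_j)\|\Gamma(a,a)\big)\ge-\log\mathbb E_{\Gamma(a,a)}e^{-N_j\psi/64}\ge\tfrac12\log(1+N_j)-C.
$$

The last step holds because the $\Gamma(a,a)$ density is bounded on $[1/2,3/2]$ and $\psi\ge1/4$ elsewhere. Take expectations over the data. Since $\eta^2\mathbb E\|\bar z\|_1\lesssim m$ by (7),

$$
\gamma^2\ge\tfrac12\sum_j\mathbb E\log(1+N_j)-\tfrac m2\log A-Cm. \tag{10}
$$

Let $D_j=\sum_iB_{ij}$ and $H_j=\#\{i:M_{ij}>1\}$, so that $1+N_j\ge(1+D_j)/(1+H_j)$. We have

$$
\mathbb E\frac1{1+D_j}=\int_0^1\mathbb E\,t^{D_j}\,dt\le\int_0^1e^{-(1-t)\mathbb ED_j}\,dt\lesssim\frac1s.
$$

Since $\lambda^*_{ij}\le1/2$, we also have $\sum_j\mathbb EH_j\lesssim\mathbb Eh(M)\lesssim mA$. Jensen's inequality now gives

$$
\sum_j\mathbb E\log(1+N_j)\ge m(\log s-\log A-C).
$$

Substituting this in (10) proves (9).

**Deducing the theorem.** By (4), there is a fixed $c>0$ such that, for all large $m,n$, either $L/n\ge c$ or $\bar\lambda L\ge c$. Constants may now depend on $c$. In the first case, (8) gives $\Delta\lesssim nm\bar\lambda\lesssim\epsilon^2$.

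In the second case $m\lesssim\epsilon^2$. Also $L\le\log(2m)+\log(L/c)$, so $L\lesssim\log(2m)$. We claim that $T\lesssim m\log s$. If $n\bar\lambda^2\ge1$, this follows from $1/\bar\lambda\le s$. Otherwise it follows from

$$
n\log(1/\bar\lambda)\le\bar\lambda^{-3}\lesssim L^3\lesssim m.
$$

Thus $\log A\le\log\log s+\gamma^2/m+C$, and (9) gives $m\log s\lesssim\gamma^2+m$. By Theorem 3.1,

$$
\mathbb E\Delta\lesssim T+\gamma^2\lesssim m+\gamma^2\lesssim\epsilon^2+\gamma^2.
$$

When $\gamma^2=O(\epsilon^2)$, Markov's inequality gives (1).

For the last assertion, let $\gamma^2=O(\epsilon^2)$ and $n\bar\lambda/\log^2n\to\infty$. If (4) failed, then $\bar\lambda L\to0$ along a subsequence. There $\gamma^2/m\to0$ and $A\lesssim\log n$. By (9), $s\lesssim\log^2n$, a contradiction. ∎

### C. Proof of Theorem 3.3

Let $\sigma_1,\dots,\sigma_m$ be independent fair bits. Put $\lambda^*_{ij}=\bar\lambda(c_1+c\,\sigma_j/\sqrt s)$ for a small constant $0<c\le C_1-c_1$. This rank-one matrix satisfies Condition 2.1.

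By (8), the two possible laws of a column have KL divergence at most $Cc^2n\bar\lambda/s\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The other columns are independent of $\sigma_j$ and of column $j$, so every guess of $\sigma_j$ is wrong with probability at least $1/4$.

Guess $\sigma_j$ by choosing the candidate column nearer to column $j$ of $\widehat\Lambda$, in Euclidean distance after applying $\sqrt p$ entrywise. By the triangle inequality and (8), each wrong guess contributes at least a constant times $n\bar\lambda/s$ to $h(\widehat\Lambda)\le\Delta$. The number of wrong guesses is at most $m$ and has mean at least $m/4$. It is therefore at least $m/8$ with probability at least $1/8$, and the same holds for some fixed $\sigma$. On that event,

$$
\frac\Delta{\epsilon^2}\gtrsim\frac{n}{sL}=\frac1{L(\bar\lambda+3/n)}. \qquad ∎
$$
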